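# A Short Convergence Proof for Cayley SGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayley SGD with momentum, due to Li, Fuxin and Todorovic (2020), minimizes a smooth function over matrices with orthonormal columns. Its convergence proof expands the transported momentum in the step size and then follows an auxiliary sequence outside the manifold. We give a proof that needs neither step. One descent inequality is applied at the current iterate, once toward the next iterate and once toward the previous one. A weighted sum cancels the momentum, and the rest telescopes to the rate $O(1/\sqrt t)$. Two supplements settle the scope of the result: (1) the little-$o$ in the original statement must be read as big-$O$, because the literal statement is false; and (2) the rate also holds for the implemented algorithm, which only approximates the Cayley transform.

## 1 Introduction

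Training a network with orthonormal weight matrices is a stochastic optimization problem on the Stiefel manifold. Li et al. (2020) proposed a heavy-ball method for it, which projects the momentum onto the current tangent space and then moves by a Cayley transform. Their main theorem (their Theorem 2) says that, with a step size of order $1/\sqrt t$, the smallest expected squared norm of the Riemannian gradient over $t$ iterations decays at the rate $1/\sqrt t$.

Our main contribution is a short proof of this theorem. Let $X_k$ be the iterate, $M_k$ the momentum, $H_k$ the Riemannian gradient, $\alpha$ the step size and $\beta$ the momentum coefficient. Up to errors of order $\alpha^2$,

$$
f(X_{k+1})-f(X_k)\le\alpha\langle H_k,M_{k+1}\rangle,\qquad
f(X_{k-1})-f(X_k)\le-\alpha\langle H_k,M_k\rangle .
$$

The first inequality plus $\beta$ times the second involves only $M_{k+1}-\beta M_k$. The tangent component of this matrix is exactly the negative stochastic Riemannian gradient. Thus $f(X_k)-\beta f(X_{k-1})$ behaves as the objective does in SGD without momentum, and the vector transport never has to be estimated.

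The original theorem is printed with the rate $o(1/\sqrt{t+1})$, while the last estimate in its proof gives $O(1/\sqrt{t+1})$. We prove the latter and show by an example that the former is false. The original proof concerns the exact Cayley transform, and we also extend the result to its iterative approximation. The main proof depends on neither supplement.

## 2 Related Work

The relevant literature falls into two groups: momentum in Euclidean space, and first-order methods on manifolds.

In Euclidean space, Ghadimi et al. (2015) and Yang et al. (2016) use the auxiliary point $x_k+\frac{\beta}{1-\beta}(x_k-x_{k-1})$, which follows a plain gradient recursion. Alacaoglu et al. (2020) avoid this point by solving the momentum recursion for the gradient and telescoping inner products. Défossez et al. (2022) avoid it by expanding the momentum into past gradients. The closest statement to our key inequality is Lemma 4 of Zhang et al. (2026), which bounds successive differences of the objective by geometrically weighted sums. Iterating the Euclidean, pathwise form of our Eq. (10) gives that lemma, so we claim no new estimate in flat space. Comparing $f(x_{k-1})$ with the linearization at $x_k$ is also familiar from the convex analyses of Ghadimi et al. (2015) and Yang et al. (2016).

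On compact submanifolds, Boumal et al. (2019) obtain descent inequalities from Euclidean smoothness. The version we use is part of Lemma 2.4 of Chen et al. (2021), and we include its proof. Recent work treats other algorithms, such as distributed momentum tracking (Chen et al., 2026) and gradient descent with an inexact Newton–Schulz retraction (Su and Huang, 2026).

For the theorem considered here, the only earlier proof we know is that of Li et al. (2020), which follows the auxiliary-point route. It bounds the second derivative of the Cayley curve, expands the projected momentum, and compares gradients on and off the manifold. Adapting the later Euclidean arguments would still call for a comparison of gradients at different iterates. Our argument has none of these steps: each iteration is analyzed in one tangent space, with one gradient.

## 3 Preliminary

We use the inner product $\langle U,V\rangle=\operatorname{tr}(U^\top V)$ and the Frobenius norm $\|\cdot\|$.

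### 3.1 Stiefel Manifold

Let $\mathcal M=\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$. The orthogonal projection onto the tangent space at $X\in\mathcal M$ is

$$
\pi_X(Z)=Z-\tfrac12X(X^\top Z+Z^\top X), \tag{1}
$$

and the Riemannian gradient is $\nabla_{\mathcal M}f(X)=\pi_X(\nabla f(X))$. Define the skew-symmetric matrix

$$
W(X,Z)=\hat W-\hat W^\top,\qquad \hat W=(I-\tfrac12XX^\top)ZX^\top .
$$

For $X\in\mathcal M$,

$$
W(X,Z)X=\pi_X(Z),\qquad \|W(X,Z)\|\le2\|Z\|. \tag{2}
$$

The identity follows by multiplying out. The inequality holds because the two factors surrounding $Z$ in $\hat W$ have spectral norm at most one.

### 3.2 Cayley Transform

If $W$ is skew-symmetric, then $Q(\alpha W)=(I-\frac\alpha2W)^{-1}(I+\frac\alpha2W)$ is orthogonal, so left multiplication by it preserves $\mathcal M$. The point $Y=Q(\alpha W)X$ is characterized by

$$
Y-X=\tfrac\alpha2W(X+Y). \tag{3}
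$$

## 4 Algorithms

### 4.1 Cayley SGD with Momentum

Fix $\alpha>0$, $\beta\in[0,1)$, $X_0\in\mathcal M$ and $M_0=0$. Let $\mathcal G_k=\mathcal G(X_k;\xi_k)$ be a stochastic gradient, where the samples $\xi_k$ are independent and identically distributed. The method is

$$
V_k=\beta M_k-\mathcal G_k,\quad W_k=W(X_k,V_k),\quad M_{k+1}=W_kX_k,\quad X_{k+1}=Q(\alpha W_k)X_k. \tag{4}
$$

By Eq. (2), $M_{k+1}=\pi_{X_k}(\beta M_k-\mathcal G_k)$. This is the recursion analyzed by Li et al. (2020, Eq. (7)).

### 4.2 The Iterative Variant

Their implementation (their Algorithm 1) makes two changes. It replaces $\alpha$ at step $k$ by $\min\{\alpha,2q/(\|W_k\|+\epsilon)\}$, for fixed $q,\epsilon>0$. It also avoids the matrix inverse by setting $X_{k+1}=Y^s$, where

$$
Y^0=X_k+\alpha M_{k+1},\qquad Y^i=X_k+\tfrac\alpha2W_k(X_k+Y^{i-1}).
$$

Their default is $s=2$. These iterates need not lie on $\mathcal M$.

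## 5 Convergence Analysis

**Assumption 1.** The function $f:\mathbb R^{n\times p}\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 2.** For all $X\in\mathcal M$, $\mathbb E\,\mathcal G(X;\xi)=\nabla f(X)$ and $\mathbb E\|\mathcal G(X;\xi)\|^2\le G^2$.

Assumption 2 adds nothing to the original setting. The proof of Li et al. uses unbiasedness and the stronger bound $\|\mathcal G(X;\xi)\|\le G$, which they obtain from finiteness of the data set. Put

$$
\Delta=\max_{\mathcal M}f-\min_{\mathcal M}f,\qquad C=\frac{4(L+2G)G^2}{(1-\beta)^2}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\alpha>0$ and $t\ge0$, the iterates of Eq. (4) satisfy*

$$
\frac1{t+1}\sum_{k=0}^t\mathbb E\|\nabla_{\mathcal M}f(X_k)\|^2\le\frac{\Delta}{\alpha(t+1)}+C\alpha .
$$

*In particular, if $A>0$ and $\alpha=\min\{\frac{1-\beta}L,\frac A{\sqrt{t+1}}\}$, then*

$$
\min_{0\le k\le t}\mathbb E\|\nabla_{\mathcal M}f(X_k)\|^2
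\le\frac{\Delta/A+CA}{\sqrt{t+1}}+\frac{L\Delta}{(1-\beta)(t+1)}
=O\Big(\frac1{\sqrt{t+1}}\Big).
$$

The second assertion is the theorem of Li et al. The next result shows that its order cannot be improved for any momentum coefficient.

**Theorem 2.** *There are a linear objective on $\mathrm{St}(2,1)$, a two-sample stochastic gradient and an initial point, satisfying Assumptions 1 and 2, with the following property. For every $\beta\in[0,1)$ and all sufficiently small $\alpha>0$,*

$$
\mathbb E\|\nabla_{\mathcal M}f(X_k)\|^2\ge\frac{\alpha}{20(1-\beta)}\qquad\text{for all }k\ge0 .
$$

*Hence $O$ cannot be replaced by $o$ in Theorem 1.*

Finally, approximating the Cayley transform does not affect the rate.

**Theorem 3.** *Let Assumption 1 hold. Suppose that $\mathcal G(X;\xi)$ is unbiased and has norm at most $G$ for all $X$ within distance one of $\mathcal M$. Run the variant of Section 4.2 with fixed $s\ge1$ and $\alpha=\min\{\frac{1-\beta}L,\frac A{\sqrt{t+1}}\}$. For all large $t$, there are random points $\bar X_0,\dots,\bar X_t\in\mathcal M$ such that*

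$$
\max_{k\le t}\|X_k-\bar X_k\|=O(\alpha^s),\qquad
\frac1{t+1}\sum_{k=0}^t\mathbb E\|\nabla_{\mathcal M}f(\bar X_k)\|^2=O\Big(\frac1{\sqrt{t+1}}\Big),
$$

*with deterministic constants independent of $t$.*

Appendices A and B contain the whole proof of Theorem 1. Appendices C and D prove the supplements.

## 6 Conclusion

The convergence of Cayley SGD with momentum follows from using one descent inequality in both directions along the trajectory. The only facts needed about the Cayley step are that it stays on the manifold and equals $\alpha M_{k+1}$ up to a second-order error. The resulting rate is sharp for the prescribed step size and carries over to the iterative implementation.

## Appendix A: Preliminary

**Descent inequality** (Chen et al., 2021). By Assumption 2 and Jensen's inequality, $\|\nabla_{\mathcal M}f\|\le\|\nabla f\|\le G$ on $\mathcal M$. Let $X,Y\in\mathcal M$ and $D=Y-X$. Expanding $Y^\top Y=I$ gives $X^\top D+D^\top X=-D^\top D$, so Eq. (1) yields $\|D-\pi_X(D)\|\le\frac12\|D\|^2$. The usual bound $f(Y)-f(X)\le\langle\nabla f(X),D\rangle+\frac L2\|D\|^2$ therefore gives

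$$
f(Y)-f(X)\le\langle\nabla_{\mathcal M}f(X),Y-X\rangle+\tfrac{L+G}2\|Y-X\|^2. \tag{5}
$$

**Size of a step.** We have $\|M_{k+1}\|\le\|V_k\|\le\beta\|M_k\|+\|\mathcal G_k\|$. Induction and the triangle inequality in $L^2$ give $(\mathbb E\|V_k\|^2)^{1/2}\le G/(1-\beta)$. By Eq. (2),

$$
\mathbb E\|W_k\|^2\le\frac{4G^2}{(1-\beta)^2}. \tag{6}
$$

By Eq. (3), $X_{k+1}-X_k=\frac\alpha2W_k(X_k+X_{k+1})=\alpha M_{k+1}+\frac\alpha2W_k(X_{k+1}-X_k)$. Points of $\mathcal M$ have spectral norm one, so

$$
\|X_{k+1}-X_k\|\le\alpha\|W_k\|,\qquad
\|X_{k+1}-X_k-\alpha M_{k+1}\|\le\tfrac12\alpha^2\|W_k\|^2. \tag{7}
$$

With $X_{-1}=X_0$ and $W_{-1}=0$, Eqs. (6) and (7) also hold for $k=-1$.

## Appendix B: Proof of Theorem 1

*Proof.* Write $F_k=\mathbb Ef(X_k)$ and $H_k=\nabla_{\mathcal M}f(X_k)$. Apply Eq. (5) at $X=X_k$, first with $Y=X_{k+1}$ and then with $Y=X_{k-1}$. By Eq. (7) and $\|H_k\|\le G$,

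$$
f(X_{k+1})-f(X_k)\le\alpha\langle H_k,M_{k+1}\rangle+\tfrac{L+2G}2\alpha^2\|W_k\|^2, \tag{8}
$$

$$
f(X_{k-1})-f(X_k)\le-\alpha\langle H_k,M_k\rangle+\tfrac{L+2G}2\alpha^2\|W_{k-1}\|^2. \tag{9}
$$

Since $H_k$ is tangent at $X_k$ and $M_{k+1}=\pi_{X_k}(\beta M_k-\mathcal G_k)$,

$$
\langle H_k,M_{k+1}-\beta M_k\rangle=-\langle H_k,\mathcal G_k\rangle .
$$

Given $\xi_0,\dots,\xi_{k-1}$, the right side has mean $-\langle H_k,\nabla f(X_k)\rangle=-\|H_k\|^2$. Add $\beta$ times Eq. (9) to Eq. (8), take expectations, and use Eq. (6):

$$
(F_{k+1}-\beta F_k)-(F_k-\beta F_{k-1})\le-\alpha\,\mathbb E\|H_k\|^2+C\alpha^2. \tag{10}
$$

Summing over $k=0,\dots,t$ gives

$$
\alpha\sum_{k=0}^t\mathbb E\|H_k\|^2\le(1-\beta)F_0+\beta F_t-F_{t+1}+(t+1)C\alpha^2\le\Delta+(t+1)C\alpha^2 .
$$

This is the first assertion. The second follows because the prescribed step size satisfies $\alpha\le\frac A{\sqrt{t+1}}$ and $\frac1\alpha\le\frac L{1-\beta}+\frac{\sqrt{t+1}}A$. ∎

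**Remark (constants).** The explicit estimate in the appendix of Li et al. uses the initial gap in place of $\Delta$. That form also follows from Eq. (10). Let $f_*=\min_{\mathcal M}f$ and $\mu=\min_{k\le t}\mathbb E\|H_k\|^2$. Induction gives $F_k-F_{k+1}\ge(\alpha\mu-C\alpha^2)(1+\beta+\dots+\beta^k)$ for $k\le t$. Summing,

$$
\mu\le\frac{f(X_0)-f_*}{\alpha S_t}+C\alpha,\qquad S_t=\sum_{k=0}^t\frac{1-\beta^{k+1}}{1-\beta}\ge t+1 .
$$

Once $t+1\ge\frac{2\beta}{1-\beta}$, we have $S_t\ge\frac{t+1}{2(1-\beta)}$, which recovers their first term. Our coefficient of $\alpha$ has order $(1-\beta)^{-2}$ as $\beta\to1$, whereas theirs has order at least $(1-\beta)^{-3}$.

## Appendix C: Proof of Theorem 2

*Proof.* On $\mathbb R^2$, take $f(x,y)=-x$ and $\mathcal G(X;\xi)=(-1,\xi)^\top$, where $\xi$ is a uniform random sign. The assumptions hold with any $L>0$ and $G=\sqrt2$. Write

$$
X_k=(\cos\theta_k,\sin\theta_k)^\top,\qquad W_k=m_{k+1}\begin{pmatrix}0&-1\\1&0\end{pmatrix},
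$$

with $\theta_{-1}=\theta_0=\pi/2$ and $m_0=0$. Then $\|\nabla_{\mathcal M}f(X_k)\|^2=\sin^2\theta_k$, and Eq. (4) becomes

$$
m_{k+1}=\beta m_k\cos(\theta_k-\theta_{k-1})-g_k,\qquad
\theta_{k+1}=\theta_k+2\arctan(\alpha m_{k+1}/2),
$$

where $g_k=\sin\theta_k+\xi_k\cos\theta_k$. Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. Then $\mathbb E_kg_k=\sin\theta_k$ and $\mathbb E_kg_k^2=1$.

Put $\gamma=\alpha/(1-\beta)$. All implied constants below depend only on $\beta$. Since $|m_k|\le\sqrt2/(1-\beta)$,

$$
\theta_{k+1}-\theta_k=\alpha m_{k+1}+O(\gamma^3),\qquad m_{k+1}-\beta m_k=-g_k+O(\gamma^2).
$$

For this lower bound we use the classical auxiliary point of Section 2, in the form $z_k=\theta_k+\gamma\beta m_k$. It satisfies $z_k=\theta_k+O(\gamma)$ and $z_{k+1}=z_k-\gamma g_k+O(\gamma^3)$. With $u_k=|\sin z_k|$, Taylor's formula for $\sin^2$ gives

$$
\mathbb E_ku_{k+1}^2=u_k^2-\gamma\sin(2z_k)\sin\theta_k+\gamma^2(1-2u_k^2)+O(\gamma^3).
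$$

Here $|\sin(2z_k)\sin\theta_k|\le2u_k(u_k+O(\gamma))\le3u_k^2+O(\gamma^2)$. Hence, for sufficiently small $\gamma\le1/4$,

$$
\mathbb Eu_{k+1}^2\ge(1-4\gamma)\,\mathbb Eu_k^2+\gamma^2/2 .
$$

Since $u_0=1$, induction gives $\mathbb Eu_k^2\ge\gamma/8$ for all $k$. Finally, $u_k^2\le2\sin^2\theta_k+O(\gamma^2)$, so $\mathbb E\sin^2\theta_k\ge\gamma/16-O(\gamma^2)\ge\gamma/20$ for small $\gamma$. The last assertion follows because the step size in Theorem 1 equals $A/\sqrt{t+1}$ for large $t$. ∎

## Appendix D: Proof of Theorem 3

*Proof.* Define $\bar X_0=X_0$ and $\bar X_{k+1}=Q(\alpha W_k)\bar X_k$, using the matrices $W_k$ produced by the iterative variant. Each $\bar X_k$ lies on $\mathcal M$ and depends only on $\xi_0,\dots,\xi_{k-1}$.

**Error of one step.** Suppose the step-size cap is inactive at step $k$, and let $Y=Q(\alpha W_k)X_k$. Eq. (3) gives $Y-Y^0=(\frac\alpha2W_k)^2(X_k+Y)$. It also gives $Y-Y^i=\frac\alpha2W_k(Y-Y^{i-1})$, the contraction observed by Li et al. (2020, Theorem 1). Thus

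$$
\|Y-Y^s\|\le2\|X_k\|\,(\alpha\|W_k\|/2)^{s+2}. \tag{11}
$$

**Accumulated error.** The matrix $W(X,V)$ is polynomial in $X$ and linear in $V$. By Eq. (2) and compactness, there is a constant $K$ such that

$$
\|W(X,V)\|\le K\|V\|,\qquad \|W(X,V)X-\pi_{\bar X}(V)\|\le K\|X-\bar X\|\,\|V\| \tag{12}
$$

whenever $\bar X\in\mathcal M$ and $\|X-\bar X\|\le1$. Set

$$
B=\frac{2G}{1-\beta},\qquad c=2(\sqrt p+1)(KB/2)^{s+2},\qquad \delta=cA^2\alpha^s .
$$

Take $t$ so large that $\delta\le1$, $KB\delta\le G$ and $\alpha(KB+\epsilon)\le2q$. We claim that for $0\le k\le t+1$,

$$
\|X_k-\bar X_k\|\le ck\alpha^{s+2}\le\delta,\qquad \|M_k\|\le B+G .
$$

The bound $ck\alpha^{s+2}\le\delta$ follows from $(t+1)\alpha^2\le A^2$, and the claim is clear for $k=0$.

Suppose it holds at some $k\le t$. Then $\|V_k\|\le\beta(B+G)+G\le B$. Eq. (12) gives $\|M_{k+1}\|\le B+KB\delta\le B+G$ and $\|W_k\|\le KB$, so the cap is inactive. Since $Q(\alpha W_k)$ is orthogonal and $\|X_k\|\le\sqrt p+1$, Eq. (11) yields

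$$
\|X_{k+1}-\bar X_{k+1}\|\le\|X_k-\bar X_k\|+c\alpha^{s+2}.
$$

This proves the claim, and with it the first assertion.

**Descent.** Put $\bar H_k=\nabla_{\mathcal M}f(\bar X_k)$, $\bar M_0=0$ and $\bar M_{k+1}=W_k\bar X_k$. The points $\bar X_k$ move by exact Cayley transforms, so Eqs. (7)–(9) hold for $\bar X_k$, $\bar M_k$ and $\bar H_k$.

By the claim and Eq. (12), $\bar M_k=M_k+O(\delta)$ and $M_{k+1}=\pi_{\bar X_k}(V_k)+O(\delta)$. Therefore

$$
\langle\bar H_k,\bar M_{k+1}-\beta\bar M_k\rangle=-\langle\bar H_k,\mathcal G_k\rangle+O(\delta).
$$

The conditional mean of $\mathcal G_k$ is $\nabla f(X_k)=\nabla f(\bar X_k)+O(\delta)$, so the right side has conditional mean $-\|\bar H_k\|^2+O(\delta)$. Since $s\ge1$, we have $\delta=O(\alpha)$. Hence Eq. (10) holds for the points $\bar X_k$, with $C$ replaced by another constant independent of $t$. Summing as in Appendix B proves the second assertion. ∎
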